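# Optimal Online Algorithms for Resource Allocation with Arbitrary Arrival-Time Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online packing linear programs in which the number of customers is unknown and each customer's arrival time is drawn from the distribution of its group. Near-optimal algorithms were known when these distributions are within a constant factor of one another. We drop that assumption and treat every family of continuous distributions. First, we give an exact formula for the optimal competitive ratio in the large-capacity limit. It depends only on how the groups overlap in time. Second, we determine the capacity needed for a loss of order $\epsilon$. With $m\ge1/\epsilon$ resources it is $Q(\epsilon)\epsilon^{-2}\ln m$ up to constant factors, where $Q$ is an explicit functional of the family. Posted-price algorithms attain both bounds.

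## 1 Introduction

An airline knows roughly when each kind of traveler tends to book. It knows much less about how many travelers will come and what they will pay. Sellers of advertising slots and network bandwidth are in a similar position. The random permutation model describes such a market only if all customers share one booking curve.

Jaillet and Lu [11] proposed a model in which each group of customers has its own arrival-time distribution. They obtained a near-optimal algorithm when the distribution functions are within a constant factor of one another. Their paper ends with two obstacles: their dynamic pricing method does not extend to unequal groups, and their analysis does not cover groups that are scarce early on. This leaves two questions. What fraction of the optimum can be secured when groups arrive at different times? When near-optimality is possible, how much capacity does it take? We answer both.

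There are $m$ resources, each of capacity $B\ge1$. Customer $j$ has a finite set of options $O_j$. Option $o$ has value $\pi_{jo}\ge0$ and consumption $\mathbf a_{jo}\in[0,1]^m$. Rejection is an option with no value and no consumption. Let $OPT$ be the value of

$$
\max\ \sum_{j,o}\pi_{jo}x_{jo}\quad\text{s.t.}\quad \sum_{j,o}a_{ijo}x_{jo}\le B\ \ \forall i,\qquad \sum_{o}x_{jo}\le1\ \ \forall j,\qquad \mathbf x\ge0. \tag{1}
$$

Unequal capacities reduce to this form by scaling rows down to the smallest capacity. An online algorithm fixes $\mathbf x_j$ when customer $j$ arrives, and may never violate a constraint.

**Assumption 1.** *A family $\mathcal F$ of continuous distribution functions on $[0,1]$ is known. An adversary chooses the customers and a group $F_j\in\mathcal F$ for each. The arrival times $t_j\sim F_j$ are independent.*

**Assumption 2.** *A customer's group and options are revealed when it arrives.*

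The family may be infinite. The number of customers, the group sizes and the scale of the values are unknown. The *quantiles* $y_j=F_j(t_j)$ are independent and uniform on $[0,1]$.

Let $R(\mathcal F,m,B)$ be the supremum, over randomized online algorithms, of the worst-case ratio of expected revenue to $OPT$. Scaling rows shows that $R$ is nondecreasing in $B$. Our algorithms make integral decisions, while our impossibility results allow fractional ones.

### 1.1 Our Techniques and Contributions

**The optimal ratio.** For $\delta\in[0,1)$ let $\tau_\delta(F)=\max\{t:F(t)\le\delta\}$, and define

$$
\alpha_\delta=1-\sup_{r\ge1}\ \sup_{G_1,\dots,G_r\in\mathcal F}\ \frac1r\sum_{k=1}^{r-1}G_k\big(\tau_\delta(G_{k+1})\big),\qquad \alpha(\mathcal F)=\lim_{\delta\downarrow0}\alpha_\delta. \tag{2}
$$

The limit exists by monotonicity. Theorem 1 shows that $R\le\alpha(\mathcal F)$ always, and that

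$$R(\mathcal F,m,B)\to\alpha(\mathcal F)\qquad\text{as }B/\ln(2m)\to\infty .$$

In the limit, therefore, general packing is no harder than selling units of one resource.

For a finite family, $\alpha(\mathcal F)=\alpha_0$. The term $G(\tau_0(G'))$ is the fraction of group $G$ that arrives before group $G'$ starts. With these terms as arc weights, $1-\alpha_0$ is the maximum mean weight of a cycle on $\mathcal F$. For example:

- If a fraction $f$ of casual travelers book before business travelers start, the optimal ratio is $1-f/2$.
- A finite family admits near-optimal algorithms if and only if all its groups start at the same time.
- Suppose arrivals are uniform on windows of equal length, whose starting points range over $S$ window lengths. The optimal ratio is $1-\max_r\min\{r-1,S\}/r$.

**The optimal capacity.** Let $\epsilon\le1/2$ be a power of two and $L=\{\epsilon,2\epsilon,\dots,1/2\}$. Let $T(u)=\inf_{F\in\mathcal F}\tau_u(F)$ be the time at which the leading group passes quantile $u$. Define

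$$
Q(\epsilon)=\sup_{F\in\mathcal F}\ \sum_{u\in L}\frac{u^2}{F(T(u))}\ \in\ [1/2,\infty]. \tag{3}
$$

Theorems 2 and 3 show that, for $m\ge1/\epsilon$, capacity of order $Q(\epsilon)\epsilon^{-2}\ln m$ is necessary and sufficient for a loss of order $\epsilon$. The constants do not depend on $\mathcal F$. The table gives some consequences, with constants that may depend on $\beta$.

| Family | Capacity |
|---|---|
| $F\le cF'$ for all $F,F'\in\mathcal F$ | $O(c\,\epsilon^{-2}\ln m)$ |
| $\{t,\ t^\beta\}$, $1\le\beta<2$ | $\Theta(\epsilon^{-2}\ln m)$ |
| $\{t,\ t^2\}$ | $\Theta(\epsilon^{-2}\ln(1/\epsilon)\ln m)$ |
| $\{t,\ t^\beta\}$, $\beta>2$ | $\Theta(\epsilon^{-\beta}\ln m)$ |

The first row is the setting of [11], where the requirement is $3cm\ln(nq/\epsilon)/\epsilon^3$ for $n$ customers with $q$ options each. For $\beta>1$ the other rows satisfy that assumption for no $c$.

**Techniques.** Both algorithms combine copies of one pricing procedure, in which a customer from a poorly sampled group pays a markup. For the exact ratio, we divide the capacity into small shares that open at different times. A longest-path potential decides which shares serve which groups. For the capacity bound, prices are learned once across all the scales in (3). The matching lower bound forces a seller to locate one hidden bottleneck resource within a shrinking sequence of lists.

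Two limitations remain. For $m<1/\epsilon$, our capacity bounds differ by a factor $O(\ln^2(1/\epsilon))$. Also, the tight capacity lower bound uses customers with exponentially many options in $m$.

### 1.2 Literature Review

In the random permutation model, Devanur and Hayes [5] introduced one-time learning of prices. Agrawal et al. [2] updated prices at geometrically spaced times and proved that capacity $\Omega(\epsilon^{-2}\ln m)$ is necessary. Kesselheim et al. [13] matched this bound. Multiplicative price updates give nearly the same guarantee [1, 6, 9].

In sampling models the order is adversarial, but a sample of the whole input is given in advance. Ghuge et al. [8] obtained near-optimality from one sample per request using unnormalized exponential prices. Faw et al. [7] reduced the required capacity to $O(p^{-1}\epsilon^{-2}\ln(m/\epsilon))$ at sampling rate $p$. They run a learner on the sample and serve each request from an intermediate state of that run. Our procedure uses both ideas, and with equal weights it is a variant of the result in [7]. What it adds is a guarantee for sampling rates that vary with the customer and over the run. We need this because our model supplies no advance sample: some groups must be served before others have been seen.

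Other departures from random order include nonuniform permutations [12], partially predictable demand [10], known time-varying arrival rates [14], and uncertain horizons [4]. The last of these also schedules consumption in advance. Our upper bound on the ratio uses escalating fares, as in Ball and Queyranne [3]. We know of no earlier characterization for general families of arrival-time distributions.

**Organization:** Section 2 presents the pricing procedure. Section 3 determines the optimal ratio. Sections 4 and 5 give the upper and lower bounds on capacity.

## 2 Weighted Pricing Algorithm

The procedure runs on an artificial clock, which later sections connect to real time. Its parameters are $\epsilon\in(0,1/8]$, a capacity share $\rho\in(0,1/2]$, a probability $p$, and a number $W\ge1$. Each customer $j$ has a positive, piecewise constant weight function $w_j$ on $(0,\rho]$. Independently of the others, it takes exactly one role:

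- *scout*, with probability $p$;
- *trainer*, with a stamp $z_j\in(0,\rho]$ of density $1/w_j(z)$;
- *buyer*, with a stamp $z_j\in(0,\rho]$ of density $1$;
- *idle*, with the remaining probability, which must be at least $1/4$.

The densities are not normalized; for instance, $j$ is a buyer with probability $\rho$. We assume

$$
p\ge\frac{\rho\epsilon^2}{W},\qquad w_j\le\frac W{2\epsilon},\qquad \int_0^\rho w_j\,dz\le\rho W,\qquad B\ge\frac{500\,W}{\rho\epsilon^2}\ln\frac m{\rho\epsilon}. \tag{4}
$$

Put $b=B/(1+4\epsilon)$, $\eta=\epsilon/W$ and $\lambda_0=\eta\rho\epsilon b/m$. Note that $\eta w_j\le1/2$.

The *size* of an option is $|\mathbf a|=\max_i a_i$. Ties between options are broken by smallest size and then by index. For $\theta\ge0$, let $o_j^\theta$ maximize $\pi_{jo}-\theta|\mathbf a_{jo}|$. Let $D(\theta)$ be the total size of these options over all customers, and let $\hat D(\theta)$ be $1/p$ times their total size over the scouts. Both are nonincreasing, right-continuous step functions that vanish for large $\theta$.

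---
**Algorithm 1** Weighted Pricing Algorithm (WPA)

1. Set $\hat\theta=\min\{\theta\ge0:\hat D(\theta)\le b/16\}$, and $\lambda_i(0)=\lambda_0$ for all $i$.
2. Between trainer stamps, let $d\lambda_i/dz=-\eta(1+\epsilon)b\lambda_i$.
3. At stamp $z$, customer $j$ selects the option maximizing $(1-\eta w_j(z))\pi_{jo}-\hat\theta\langle\boldsymbol\lambda(z-),\mathbf a_{jo}\rangle$. Call its value $\pi_j(z)$ and its consumption $\mathbf a_j(z)$.
4. If $j$ is a trainer, allocate nothing and divide each $\lambda_i$ by $1-\eta w_j(z)a_{ij}(z)$.
5. If $j$ is a buyer, allocate its selection unless some resource would exceed $\rho B$.
---

Buyers do not affect prices. They can therefore be served in any order, subject to the following condition.

> **Timing condition.** When a buyer arrives, all scouts and all trainers with smaller stamps have already arrived.

Let $\mathbf x^*$ solve (1) with capacity $b$. Its value $V$ is at least $(1-4\epsilon)OPT$. Write $\pi_j^*$ and $\mathbf a_j^*$ for the value and consumption it assigns to $j$. The scouts only need to find the scale of the prices (proof in Appendix A).

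**Lemma 1.** *The event $\mathcal G=\{D(\hat\theta)\le b/8,\ \hat\theta b\le32V\}$ has probability at least $1-2e^{-pb/96}$.*

For the analysis, reveal the scouts at time $0$, and reveal each trainer and buyer at its stamp. Define

$$U_j(z)=\frac{\mathbf 1\{j\text{ is unrevealed at }z\}}{\Pr(j\text{ is unrevealed at }z)}\in[0,4].$$

These are independent martingales of mean one. If $g(z)$ is bounded and determined by the history strictly before $z$, then

$$
\mathbb E[g(z_j);\ j\text{ buyer}]=\mathbb E\int_0^\rho U_jg\,dz,\qquad \mathbb E[g(z_j);\ j\text{ trainer}]=\mathbb E\int_0^\rho \frac{U_jg}{w_j}\,dz. \tag{5}
$$

Indeed, while $j$ is unrevealed, $g(z)$ is a function of the other customers' roles and stamps, which are independent of those of $j$.

Let $Y_i(z)$ and $\Pi(z)$ be the total consumption of resource $i$ and the total value *selected* by buyers with stamps at most $z$. If $\mathcal G$ fails, put $\zeta=0$. Otherwise let $\zeta$ be the infimum of the times at which, for some $i$, either $Y_i(z)>\rho B$ or

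$$
\sum_jU_j(z)a^*_{ij}>(1+\epsilon)b. \tag{6}
$$

Put $\zeta=\rho$ if there is no such time. Since $Y_i(\zeta)\le\rho B+1\le b$, we always have $\Pi(\zeta)\le V$.

Call the run *successful* if $\mathcal G$ holds, (6) never occurs, and $Y_i(\zeta)\le\rho B$ for all $i$. In that case $\zeta=\rho$ and every buyer receives its selection.

Consider the potential $\Phi=\|\boldsymbol\lambda\|_1/\eta$, which starts at $\rho\epsilon b$. Trainer $j$ raises it by at most $w_j\langle\boldsymbol\lambda,\mathbf a_j\rangle/(1-\eta w_j)$. Put

$$\Gamma(z)=\sum_jU_j\frac{\langle\boldsymbol\lambda,\mathbf a_j\rangle}{1-\eta w_j}-(1+\epsilon)b\|\boldsymbol\lambda\|_1 .$$

By (5), every bounded $X\ge0$ determined by the scouts satisfies

$$
\mathbb E\big[X(\Phi(\zeta)-\Phi(0))\big]\le\mathbb E\Big[X\int_0^\zeta\Gamma\,dz\Big]. \tag{7}
$$

We first show that prices stay bounded.

**Lemma 2.** $\mathbb E\|\boldsymbol\lambda(\zeta)\|_1/\lambda_0\le2m^2/(\rho\epsilon)$.

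*Proof.* Fix $z<\zeta$. Let $o$ be the selection of $j$ at $z$, and let $o'=o_j^{\hat\theta}$. Their definitions give

$$\hat\theta\langle\boldsymbol\lambda,\mathbf a_{jo}-\mathbf a_{jo'}\rangle\le(1-\eta w_j)(\pi_{jo}-\pi_{jo'})\le(1-\eta w_j)\hat\theta|\mathbf a_{jo}|.$$

If $\hat\theta>0$, it follows that

$$\frac{\langle\boldsymbol\lambda,\mathbf a_{jo}\rangle}{1-\eta w_j}\le|\mathbf a_{jo}|+2\|\boldsymbol\lambda\|_1|\mathbf a_{jo'}|.$$

If $\hat\theta=0$, then $o=o'$ and this inequality is immediate. Multiply by $U_j$ and sum. Since $U_j\le4$ and $D(\hat\theta)\le b/8$, we obtain $\Gamma\le\sum_jU_j\|\mathbf a_j\|_1$. By (7) and (5),

$$\mathbb E\,\Phi(\zeta)\le\rho\epsilon b+\mathbb E\sum_iY_i(\zeta)\le2mb.$$

Multiplying by $\eta/\lambda_0$ proves the claim. □

Bounded prices in turn imply feasibility.

**Lemma 3.** *The run is successful with probability at least $1-\rho\epsilon$.*

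*Proof.* The left side of (6) is a martingale. Its final value is a sum of independent variables in $[0,4]$ with total mean at most $b$. Doob's inequality, applied to an exponential of this martingale, extends the Chernoff bound to its maximum. So (6) occurs with probability at most $me^{-\epsilon^2b/12}$.

Next define

$$N_i(z)=\prod_{\text{buyers}:\,z_j\le z}\big(1+\eta a_{ij}(z_j)\big)\prod_{\text{trainers}:\,z_j\le z}\big(1-\eta w_j(z_j)a_{ij}(z_j)\big).$$

By (5), the expected upward and downward jumps cancel, so $\mathbb E N_i(\zeta)=1$. The trainer factors cancel in the product $N_i\lambda_i$. Also $\ln(1+\eta a)\ge\eta(1-\epsilon/2)a$ for $a\in[0,1]$. Hence

$$\ln\big(N_i(\zeta)\lambda_i(\zeta)/\lambda_0\big)\ge\eta(1-\epsilon/2)Y_i(\zeta)-\eta(1+\epsilon)\rho b.$$

If $Y_i(\zeta)>\rho B=(1+4\epsilon)\rho b$, the right side is at least $2\eta\epsilon\rho b$. Then $N_i(\zeta)$ or $\lambda_i(\zeta)/\lambda_0$ is at least $e^{\eta\epsilon\rho b}$. By Markov's inequality and Lemma 2, this happens for some $i$ with probability at most $3m^2(\rho\epsilon)^{-1}e^{-\rho\epsilon^2b/W}$.

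Adding Lemma 1, the failure probability is at most $6m^2(\rho\epsilon)^{-1}e^{-\rho\epsilon^2b/(96W)}$. By (4), this is at most $\rho\epsilon$. □

We can now bound the revenue.

**Proposition 1.** *Under (4), WPA uses at most $\rho B$ of each resource and has expected revenue at least $(1-40\epsilon)\rho\,OPT$.*

*Proof.* The maximum in Step 3 is nonnegative, so dividing it by $1-\eta w_j$ does not decrease it. Comparing with $\mathbf x_j^*$ gives

$$\pi_j-\frac{\hat\theta\langle\boldsymbol\lambda,\mathbf a_j\rangle}{1-\eta w_j}\ge(1-\eta w_j)\pi_j^*-\hat\theta\langle\boldsymbol\lambda,\mathbf a_j^*\rangle.$$

For $z<\zeta$, inequality (6) fails for every $i$, and therefore

$$\sum_jU_j\pi_j\ge\sum_jU_j(1-\eta w_j)\pi_j^*+\hat\theta\,\Gamma. \tag{8}$$

Integrate (8) over $[0,\zeta]$ and take expectations. By (5), the left side becomes $\mathbb E\,\Pi(\zeta)$.

Over all of $[0,\rho]$, the first term on the right contributes $\sum_j\pi_j^*(\rho-\eta\int w_j)\ge(1-\epsilon)\rho V$. Stopping at $\zeta$ removes at most $4\rho V\Pr(\zeta<\rho)\le2\epsilon\rho V$. By (7) with $X=\hat\theta$, the second term contributes at least $-\Phi(0)\,\mathbb E[\hat\theta;\mathcal G]\ge-32\epsilon\rho V$.

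Thus $\mathbb E\,\Pi(\zeta)\ge(1-35\epsilon)\rho V$. Unsuccessful runs account for at most $\rho\epsilon V$ of this amount. The result follows from $V\ge(1-4\epsilon)OPT$. □

## 3 Staggered Groups

Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/8]$, and write $\tau=\tau_\delta$. Long constant sequences in (2) show that $\alpha_\delta\le1-\delta$.

To secure a fraction $\alpha_\delta$ of a group $F$, a seller must have served a fraction $F(t)-1+\alpha_\delta$ of it by time $t$. We add up such obligations over disjoint periods. Define

$$M(t)=\sup\sum_{k=1}^r\big(G_k(v_k)-1+\alpha_\delta\big),$$

where the supremum is over $r\ge0$, groups $G_k\in\mathcal F$, and times satisfying

$$\tau(G_1)\le v_1\le\tau(G_2)\le\dots\le\tau(G_r)\le v_r\le t.$$

**Lemma 4.** *$M$ is nondecreasing, with values in $[0,1]$. For $F\in\mathcal F$ and $t\ge\tau(F)$,*

$$M(t)\ge M(\tau(F))+F(t)-1+\alpha_\delta.$$

*Proof.* Monotonicity is clear, and the empty sequence gives $M\ge0$. Each sum is at most $1+\sum_{k<r}G_k(\tau(G_{k+1}))-r(1-\alpha_\delta)$, which is at most $1$ by (2). For the last claim, append $(F,t)$ to any sequence that ends by time $\tau(F)$. □

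Let $H=\lceil1/\epsilon\rceil$ and $K=\lfloor\alpha_\delta H\rfloor-1$. If $K\le0$, the guarantee below is trivial, so assume $K\ge1$. Put $h_F=\lfloor H\,M(\tau(F))\rfloor$. For a finite family, these numbers come from a longest-path computation.

---
**Algorithm 2** Staggered Pricing Algorithm (SPA)

1. Create copies $1,\dots,H$ of WPA, each with $\rho=1/H$, $p=\delta/8$, $w_j\equiv8\rho/\delta$ and $W=\max\{1,8\rho/\delta\}$.
2. Group $F$ takes part in copies $h_F+1,\dots,h_F+K$.
3. In each of these copies, a customer of the group is a scout if $y_j\le\delta/8$, and a trainer if $\delta/8<y_j\le\delta/4$.
4. It is a buyer in copy $h_F+k$ if $1-(K-k+1)/H<y_j\le1-(K-k)/H$.
5. Draw all stamps independently and uniformly from $(0,\rho]$. Reject customers who are buyers in no copy.
---

**Lemma 5.** *SPA is a feasible online algorithm. There is an absolute constant $C$ such that its competitive ratio is at least $\alpha_\delta-42\epsilon$ whenever $B\ge C\epsilon^{-2}(\epsilon^{-1}+\delta^{-1})\ln(m/\epsilon)$.*

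*Proof.* Consider a buyer from group $F$ in copy $h=h_F+k$, arriving at time $t$. Its quantile exceeds $1-K/H>\delta$. So its role does not conflict with Step 3, and $t>\tau(F)$. By Lemma 4 and $\alpha_\delta H\ge K+1$,

$$M(t)\ge\frac{h_F}H+\alpha_\delta-\frac{K-k+1}H\ge\frac hH.$$

In particular $h\le H$, so the copy exists. Any group $F'$ in this copy has $h>h_{F'}$, and hence $M(\tau(F'))<h/H\le M(t)$. Thus $t>\tau(F')$, and all scouts and trainers from $F'$ have arrived. The timing condition holds.

Within a copy, the roles are independent and have the distribution required in Section 2. Condition (4) holds because $W/\rho=\max\{H,8/\delta\}$. The $H$ copies together use at most $B$ of each resource.

The optimum for the customers in a copy is at least their contribution to a fixed optimal solution of (1). Each customer takes part in $K$ copies. By Proposition 1, the expected revenue is at least $(1-40\epsilon)(K/H)OPT$, and $K/H\ge\alpha_\delta-2\epsilon$. □

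The converse needs only one resource, and it holds even if the group sizes are known.

**Lemma 6.** *For all $m$ and $B$, we have $R(\mathcal F,m,B)\le\alpha_\delta+\epsilon+3B\delta/\epsilon$.*

*Proof.* First let $B$ be an integer. Take groups $G_1,\dots,G_r$ whose times $\tau_k=\tau(G_k)$ are increasing, and set $\tau_{r+1}=1$. Each group has $B$ customers, who each request one unit of resource 1. In instance $k$, group $l$ has value $Z^l$ if $l\le k$ and value $0$ otherwise, where $Z$ is large.

Run an algorithm on all $r$ instances with the same arrival times and coins. Let $X_k$ be the amount given to group $k$ by time $\tau_{k+1}$ in instance $k$.

With probability at least $1-rB\delta$, no customer of any group $l$ arrives by time $\tau_l$. On this event, instances $k$ and $r$ look identical up to time $\tau_{k+1}$, so $\sum_kX_k\le B$. Since $\sum_kX_k\le rB$ always, we get $\sum_k\mathbb EX_k\le B+r^2B^2\delta$.

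The optimum of instance $k$ is $BZ^k$. The algorithm's ratio there is at most

$$\mathbb EX_k/B+1-G_k(\tau_{k+1})+1/Z.$$

Averaging over $k$ and letting $Z\to\infty$ gives

$$R\le1-\frac1r\sum_{k<r}G_k(\tau_{k+1})+rB\delta. \tag{9}$$

Now take any sequence in (2). Cut it wherever $\tau$ fails to increase, which loses at most $\delta$ per cut. Also cut it after every $H$ groups, which loses at most $1$ per cut. Some piece then has an average, in the sense of (2), at least that of the original sequence minus $\delta+1/H$. Applying (9) to that piece gives $R\le\alpha_\delta+\delta+\epsilon+HB\delta$. Rounding a general $B$ up to an integer gives the stated bound. □

Together, the two lemmas determine the optimal ratio.

**Theorem 1.** *For every family $\mathcal F$, we have $R(\mathcal F,m,B)\le\alpha(\mathcal F)$ for all $m$ and $B$, and $R(\mathcal F,m,B)\to\alpha(\mathcal F)$ as $B/\ln(2m)\to\infty$. If $\mathcal F$ is finite, then*

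$$\alpha(\mathcal F)=1-\max\ \frac1r\sum_{k=1}^{r-1}G_k\big(\tau_0(G_{k+1})\big),$$

*where the maximum is over sequences in $\mathcal F$ with $\tau_0(G_1)<\dots<\tau_0(G_r)$.*

*Proof.* For the upper bound, let $\delta\to0$ and then $\epsilon\to0$ in Lemma 6. Lemma 5 gives convergence. For a finite family, $\tau_\delta(F)\downarrow\tau_0(F)$ for each $F$, so continuity gives $\alpha_\delta\to\alpha_0$. At $\delta=0$, cutting a sequence where $\tau_0$ fails to increase loses nothing. □

## 4 Slowly Arriving Groups

We now turn to the capacity needed for near-optimality. SPA restarts its learning in every copy, which is wasteful. Here we use only two copies and let the weights change along the clock.

Let $\epsilon\le1/8$ be a power of two with $Q=Q(\epsilon)<\infty$. Write $\varphi_F(u)=F(T(u))$, so that $0<\varphi_F(u)\le u$ for $u\in L$. Set

$$\rho=\frac{1-\epsilon}2,\qquad W=32Q,\qquad p=\frac{\epsilon^2}{8Q},\qquad \omega_F(u)=8\sum_{v\in L,\,v\ge u}\frac v{\varphi_F(v)}.$$

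The intervals $I_u=((u-\epsilon)/2,\ u-\epsilon/2]$, for $u\in L$, partition $(0,\rho]$. A customer from group $F$ has weight $\omega_F(u)$ on $I_u$.

---
**Algorithm 3** Two-Team Pricing Algorithm (TPA)

1. Run two copies of WPA. Assign each customer to one of them by a fair coin.
2. In its own copy, customer $j$ is a buyer with stamp $(y_j-\epsilon)/2$ if $y_j>\epsilon$. Otherwise it is rejected.
3. In the other copy, it is a scout if $y_j\le2p$.
4. Starting at $2p$, lay out consecutive quantile intervals of lengths $u/\omega_{F_j}(u)$, for $u=\epsilon,2\epsilon,\dots,1/2$. If $y_j$ lies in the interval for $u$, then $j$ is a trainer in the other copy. Its stamp is the image of $y_j$ under the increasing affine map from that interval onto $I_u$.
---

**Lemma 7.** *In each copy, the roles have the distribution required in Section 2, and the timing condition and the first three inequalities of (4) hold.*

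*Proof.* We have $2p\le\varphi_F(\epsilon)/4$ by (3), and $\omega_F(v)\ge8u/\varphi_F(u)$ for $v\le u$. The quantile interval for $u$ therefore ends no later than

$$2p+\sum_{v\in L,\,v\le u}\frac v{\omega_F(v)}\le\frac{\varphi_F(u)}4+\frac{\varphi_F(u)}4<F(T(u)).$$

So all scouts, and all trainers with stamps in $I_u$ or earlier, arrive before $T(u)$. A buyer with stamp in $I_u$ has quantile above $u$, so it arrives after $T(u)$. This is the timing condition.

The same bound shows that a customer is a scout or trainer with probability at most $1/8$. It is thus idle with probability at least $1/4$. Taking the fair coin into account, the scout probability is $p$, the buyer density is $1$, and the trainer density on $I_u$ is $1/\omega_F(u)$.

Finally, $p\ge\rho\epsilon^2/W$ and $\omega_F(u)\le8Q/\epsilon\le W/(2\epsilon)$. Exchanging the order of summation gives

$$\int_0^\rho w_j\,dz=\sum_{u\in L}\frac u2\,\omega_F(u)\le8\sum_{v\in L}\frac{v^2}{\varphi_F(v)}\le8Q\le\rho W. \qquad\square$$

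The two copies use at most $2\rho B\le B$ of each resource. Applying Proposition 1 to each, we conclude:

**Theorem 2.** *There is an absolute constant $C$ such that TPA is $(1-41\epsilon)$-competitive whenever $B\ge C\,Q(\epsilon)\epsilon^{-2}\ln(m/\epsilon)$.*

If $F\le cF'$ throughout $\mathcal F$, then $\varphi_F(u)\ge u/c$ and so $Q\le c$. For the family $\{t,t^\beta\}$ with $\beta\ge1$, we have $T(u)=u$ and $Q=\sum_{u\in L}u^{2-\beta}$. These give the rates in Section 1.1.

## 5 Limits on Learning

We show that the whole sum in (3) is necessary. One resource is a hidden bottleneck. A slow group gradually reveals which one it is, while faster groups must guess in advance.

Throughout, $\epsilon\le2^{-18}$ is a power of two, and $\Omega(\cdot)$ hides absolute constants. Assume $m\ge1/\epsilon$ and $B\le Q(\epsilon)\epsilon^{-2}\ln m$. Since $R$ is nondecreasing in $B$, we may round $B$ up to an integer that is at least $8$. This costs at most a factor $2$ in the last inequality.

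We use two preparatory lemmas, proved in Appendix B.

**Lemma 8.** *There are a group $F$ and levels $u_1>\dots>u_K$ in $L$, with $1\le K\le(\ln m)/12$, together with times $T_k$, groups $G_k$ and numbers $f_k\in(0,1/32]$, such that:*

- *$F(T_k)\le f_k$ and $G_k(T_k)>u_k$;*
- *the ratios $g_k=u_k/f_k$ increase with $k$;*
- *$Q':=\sum_ku_kg_k=\Omega(\epsilon^2B/\ln m)$.*

**Lemma 9.** *Let $s,S\le B/4$ be nonnegative integers. From $2B$ elements, choose a uniformly random subset of size either $B$ or $B-s$, and observe the membership of $S$ fixed elements. The relative entropy between the two laws of the observations, in either direction, is at most $2Ss^2/B^2$.*

Set

$$\gamma=\min\Big\{\sqrt{\frac{B\ln m}{128Q'}},\ \frac B{8g_K}\Big\},\qquad s_0=0,\qquad s_k=\lceil\gamma g_k\rceil\le B/4.$$

Define $\kappa_k=8f_ks_k^2/B$ and $d_k=4(\kappa_k+1)$. Let $n_0=1$ and $n_k=n_{k-1}(1+\lceil e^{d_k}\rceil)$. Since $s_k^2\le2\gamma^2g_k^2+2$,

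$$\ln n_K\le\sum_k(4\kappa_k+5)\le\frac{64\gamma^2Q'}B+6K\le\ln m.$$

We use $n_K$ of the resources and ignore the others.

Choose a uniformly random chain $\{i^*\}=A_0\subset A_1\subset\dots\subset A_K$ of sets of these resources, with $|A_k|=n_k$. There are two kinds of customers.

- There are $2B$ *slow* customers from group $F$, each with one option of value $1$. Resource $i^*$ is used by a uniformly random set of $B$ of them. Each resource in $A_k\setminus A_{k-1}$ is used by a uniformly random set of $B-s_k$ of them. Given the chain, these sets are independent. Each use consumes one unit.
- For each $k$, there are $s_k-s_{k-1}$ *fast* customers of level $k$, from group $G_k$. Such a customer has one option for each *list* of $n_{k-1}$ resources. The option has value $1$ and uses one unit of every resource outside the list.

Offline, we give every level-$k$ customer the list $A_{k-1}$. Fast customers then use none of $i^*$, and exactly $s_k$ units of each resource in $A_k\setminus A_{k-1}$. Everyone is served, so $OPT=2B+s_K\le3B$.

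For a fast customer $j$, let $\xi_{ji}\in[0,1]$ be the total weight that an online algorithm puts on lists containing $i$. Options that use $i^*$ earn at most $B$ in total, and exactly $B$ slow customers avoid $i^*$. Hence the algorithm's revenue satisfies

$$OPT-ALG\ge\sum_{j\text{ fast}}(1-\xi_{ji^*}). \tag{10}$$

**Lemma 10.** *Every fast customer $j$ of level $k$ has $\mathbb E[1-\xi_{ji^*}]\ge u_k/2$.*

*Proof.* Let $S$ be the number of slow customers who arrive by $T_k$. It is independent of $t_j$, and $\mathbb ES\le2Bf_k$. By Markov's inequality, $\Pr(S>B/4)\le1/4$.

Fix the algorithm's coins and all arrival times, with $t_j\le T_k$ and $S\le B/4$. The vector $\boldsymbol\xi_j$ is then a function of the consumption vectors of $S$ fixed slow customers.

Draw an ordered pair $(I,I')$ of distinct resources uniformly, and consider two experiments:

- under $P$, set $I=i^*$ and put $I'$ in $A_k\setminus A_{k-1}$;
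- under $P'$, exchange the positions of $I$ and $I'$.

In both, place the other resources uniformly in the remaining positions of the chain. Each experiment produces the original distribution of instances.

Under $P'$, given the instance, $I$ is uniform in $A_k\setminus A_{k-1}$. Since $\sum_i\xi_{ji}\le n_{k-1}$,

$$\mathbb E_{P'}\,\xi_{jI}\le\frac{n_{k-1}}{n_k-n_{k-1}}\le e^{-d_k}.$$

Given $(I,I')$ and the other positions, the two laws of the observations differ only in the independent rows $I$ and $I'$. By Lemma 9, their relative entropy is at most $4Ss_k^2/B^2$. The Donsker–Varadhan inequality, with $e^{d\xi}\le1+e^d\xi$ for $\xi\in[0,1]$, gives

$$d_k\,\mathbb E_P\,\xi_{jI}\le\frac{4Ss_k^2}{B^2}+\ln\mathbb E_{P'}\,e^{d_k\xi_{jI}}\le\frac{4Ss_k^2}{B^2}+\ln2.$$

Now average over the coins and arrival times, still conditioning on $t_j\le T_k$. We obtain

$$\mathbb E[\xi_{ji^*}\mid t_j\le T_k]\le\frac{\kappa_k+\ln2}{d_k}+\Pr(S>B/4)\le\frac12.$$

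The lemma follows because $\Pr(t_j\le T_k)>u_k$. □

Summing over the levels gives the lower bound.

**Theorem 3.** *There is an absolute constant $C'$ such that, for every $\mathcal F$ and every power of two $\epsilon\le2^{-18}$, we have $R(\mathcal F,m,B)\le1-\epsilon/C'$ in each of the following cases:*

1. *$m\ge1/\epsilon$ and $B\le Q(\epsilon)\epsilon^{-2}\ln m$;*
2. *$m\ge1$ and $B\le Q(\epsilon)\epsilon^{-2}/\log_2(1/\epsilon)$.*

*Proof.* Case 2 is proved in Appendix B. For case 1, put $u_{K+1}=0$, so that $u_{k+1}\le u_k/2$ for all $k$. By (10) and Lemma 10,

$$\mathbb E[OPT-ALG]\ge\frac12\sum_ku_k(s_k-s_{k-1})=\frac12\sum_ks_k(u_k-u_{k+1})\ge\frac{\gamma Q'}4.$$

If $\gamma$ equals the first term in its definition, this is $\Omega(\sqrt{BQ'\ln m})=\Omega(\epsilon B)$. Otherwise it is at least $\gamma u_Kg_K/4\ge\epsilon B/32$. Some fixed instance therefore has expected loss $\Omega(\epsilon B)$, while $OPT\le3B$. □

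Theorems 2 and 3 determine the optimal loss up to a constant factor.

**Corollary 1.** *Let $m\ge\max\{2^{18},2\sqrt B\}$. Let $\epsilon^*$ be the largest power of two $\epsilon\le2^{-18}$ with $B\le Q(\epsilon)\epsilon^{-2}\ln m$. Then $1-R(\mathcal F,m,B)=\Theta(\epsilon^*)$, with constants independent of $\mathcal F$, $m$ and $B$.*

*Proof.* Since $Q\ge1/2$, we have $\epsilon^*\ge\min\{2^{-18},1/(2\sqrt B)\}\ge1/m$. So Theorem 3 applies at $\epsilon^*$.

For the upper bound, we may assume that $\epsilon^*$ is below a small absolute constant. Then $B>Q(2\epsilon^*)(2\epsilon^*)^{-2}\ln m$. The function $Q$ is nonincreasing, and $\ln(m/\epsilon)\le2\ln m$ for $\epsilon\ge\epsilon^*$. Hence Theorem 2 applies at a constant multiple of $\epsilon^*$. □

## A Omitted Proof in Section 2

*Proof of Lemma 1.* Let $\theta_1=\min\{\theta\ge0:D(\theta)\le b/32\}$. For $\theta<\theta_1$, scale the solution $(o_j^\theta)_j$ down to total size $b/32$. The result is feasible for capacity $b$. Each of its options has value at least $\theta$ times its size, so its value is at least $\theta b/32$. Hence $\theta_1b\le32V$.

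The quantity $p\hat D(\theta_1)$ is a sum of independent variables in $[0,1]$ with total mean at most $pb/32$. By the Chernoff bound, $\hat D(\theta_1)\le b/16$ except with probability $e^{-pb/96}$. In that case $\hat\theta\le\theta_1$.

Next let $\theta_2=\min\{\theta\ge0:D(\theta)\le b/8\}$. We need $\hat\theta\ge\theta_2$, which is trivial if $\theta_2=0$. Otherwise choose $\theta'<\theta_2$ so that the size of every $o_j^\theta$ is constant on $[\theta',\theta_2)$. Since $D(\theta')>b/8$, the Chernoff bound gives $\hat D(\theta')>b/16$ except with probability $e^{-pb/64}$. In that case $\hat D>b/16$ throughout $[0,\theta_2)$, so $\hat\theta\ge\theta_2$. □

## B Omitted Proofs in Section 5

*Proof of Lemma 8.* Choose a group $F$ whose sum in (3) is $\Omega(\epsilon^2B/\ln m)$. Since $F(T(u))$ is nondecreasing in $u$, the terms with $u>1/64$ total at most a constant times the term with $u=1/64$. Discard them.

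For each remaining $u$, choose a time $T_u$ slightly above $T(u)$ and a number $f_u\in(0,2u]$ with $F(T_u)\le f_u$. By continuity, we can do this while keeping $\sum_uu^2/f_u=\Omega(\epsilon^2B/\ln m)$. If $F(T(u))=0$, we may take $f_u$ as small as needed. By the definition of $T(u)$, some group $G_u$ has $G_u(T_u)>u$.

Put $g_u=u/f_u$. Call $u$ a *record* if $g_u>g_v$ for all remaining levels $v>u$. Charge each level $u$ to the largest maximizer of $g_v$ over $v\ge u$, which is a record. The terms $ug_u$ charged to a record $v$ total at most $2vg_v$. So the records carry at least half of the sum.

There are at most $\log_2(1/\epsilon)\le\log_2m$ records. Keep the $\lfloor(\ln m)/12\rfloor\ge1$ records with the largest terms, or all of them if there are fewer. This retains a constant fraction of the sum. □

*Proof of Lemma 9.* Suppose that $l<S$ elements have been observed and $X$ of them are members. The next is a member with probability $(B-X)/(2B-l)$ under one law and $(B-s-X)/(2B-l)$ under the other. Both numbers lie in $[1/4,4/7]$, and they differ by at most $4s/(7B)$.

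The relative entropy between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. Here this is at most $2s^2/B^2$. The chain rule completes the proof. □

*Proof of Theorem 3, case 2.* Round $B$ as in Section 5. Repeat the first two paragraphs of the proof of Lemma 8 under the hypothesis of case 2, and keep only the largest term. This gives groups $F$ and $G$, a time $T'$, a level $u\ge\epsilon$, and a number $f\le1/32$ with

$$F(T')\le f,\qquad G(T')>u,\qquad u^2/f=\Omega(\epsilon^2B).$$

Let $s=\lceil\min\{B/8,\sqrt{B/(256f)}\}\rceil$, so that $us=\Omega(\epsilon B)$.

Use one resource. There are $2B$ slow customers from $F$, each of value $2$. A uniformly random subset of them needs one unit each, and the rest need nothing. The subset has size $B$ in the first instance and $B-s$ in the second. There are also $s$ fast customers from $G$, each of value $1$ and needing one unit.

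Let $x_j$ be the amount given to fast customer $j$. The loss is at least $\sum_jx_j$ in the first instance, and at least $\sum_j(1-x_j)$ in the second.

Condition on $t_j\le T'$, and let $S$ count the slow arrivals by $T'$. As before, $\Pr(S>B/4)\le1/4$. By Lemma 9, Pinsker's inequality and Jensen's inequality, the event $S\le B/4$ contributes at most $\sqrt{2fs^2/B}\le\sqrt{1/32}<1/4$ to the difference between the two expectations of $x_j$. These expectations therefore differ by at most $1/2$.

The two expected losses thus sum to at least $us/2=\Omega(\epsilon B)$, while both optima are at most $5B$. □
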